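\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{observation}{Observation}
\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{The Limits of SumAvg-Envy-Freeness:\\ Tight Lower Bounds for Indivisible Resource and House Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SumAvg-envy-freeness relaxes both envy-freeness and weighted envy-freeness. Liu and Xiao introduced it to make fair allocations more likely to exist, and reported a large gain on small random instances. We determine how much of this gain survives in large instances. Let $n$ agents have i.i.d.\ utilities with a density bounded above and away from zero on $[0,1]$, and i.i.d.\ weights from a regular distribution with compact support in $(0,\infty)$. We prove that the threshold for the existence of a complete SumAvg-envy-free allocation is $\kappa\, n\ln n/\ln\ln n$ resources, where $\kappa\le 1$ is given by an explicit formula in the \emph{gaps} of the support. Above $1+\varepsilon$ times the threshold, an allocation exists with high probability. Below $1-\varepsilon$ times the threshold, with high probability none exists, except for $o(n)$ values of the number of resources. For the weight ranges used in the experiments, the threshold equals the smaller of the thresholds of the two older concepts. We also show that the $O(nm^2)$-time algorithm for allocating $m$ houses under identical preferences can be improved to $O(nm)$ time after sorting, and by no further polynomial factor unless the Strong Exponential Time Hypothesis fails.
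\end{abstract}

\section{Introduction}

When indivisible resources are divided among agents, an envy-free allocation often does not exist. The same is true of weighted envy-freeness~\cite{CISZ}, where agents have different entitlements and compare utility per unit of weight. Liu and Xiao~\cite{LX} proposed to count an agent as envious only if she is envious in both senses. They called the resulting concept \emph{SumAvg-envy-freeness}.

Their main argument for the concept is that it is much easier to satisfy. On random instances with five agents and eight resources, they found a SumAvg-envy-free allocation $98\%$ of the time. The rates for the unweighted and weighted concepts were $20\%$ and $10\%$. They also gave polynomial-time algorithms for several restricted cases, including house allocation under identical preferences.

We ask how far these results can be taken. For $n$ agents with random utilities, envy-freeness needs on the order of $n\ln n/\ln\ln n$ resources, unless their number is close to a multiple of $n$~\cite{MS20,MS21}. The obstacle is that some agents must receive more resources than others. SumAvg-envy-freeness appears to remove this obstacle, since it lets a heavier agent receive more without requiring it. One might therefore expect $O(n)$ resources to suffice once the weights are spread over a range such as $[1,100]$.

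We show that this is false for all weights of bounded ratio. The gain is at most a constant factor, and we determine this factor for random weights. It comes entirely from the gaps between the possible weights. If the weights are uniform on an interval, however long, there is no gain in the leading term. On the algorithmic side, we determine the optimal running time for house allocation under identical preferences, up to subpolynomial factors and assuming the Strong Exponential Time Hypothesis (SETH).

\subsection{More Related Work}

\paragraph{Random Utilities.}
The asymptotic study of envy-freeness began with Dickerson et al.~\cite{DGKPS}. Manurangsi and Suksompong proved that $m\ge 2n$ resources suffice if $n$ divides $m$~\cite{MS20}, and that the threshold is $\Theta(n\ln n/\ln\ln n)$ when $m$ is not nearly divisible by $n$~\cite{MS20,MS21}. With Yokoyama, they extended the upper bound to weighted envy-freeness with weights of bounded ratio~\cite{MSY}. These are the results closest to ours. They leave the leading constant open, and their lower bound applies to SumAvg-envy-freeness only when the weights are equal.

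We borrow two ideas from~\cite{MS20}. One is that a small bundle is valued almost maximally by many agents. The other is to build bundles from matchings of highly valued resources, using the fact that two agents share few such resources. Wu~\cite{Wu} bounds subsidies for unweighted agents and bounded $m/n$ by propagating the effect of one large bundle to almost all agents. Our Property~\ref{pr:rigid} uses a propagation argument of the same kind.

\paragraph{House Allocation.}
The existence of an envy-free or weighted envy-free house allocation can be decided in polynomial time~\cite{GSV,Dai}. For SumAvg-envy-freeness, the problem is NP-hard in general and solvable in $O(nm^2)$ time under identical preferences~\cite{LX}. We view the latter case as a string matching problem. Quadratic lower bounds are known for other such problems, including regular expressions~\cite{BI} and subsequences with gap constraints~\cite{DKMS}. Our device of forcing a change of alignment inside the pattern is in the spirit of Backurs and Indyk~\cite{BI}.

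\section{Our Model and Contributions}

As in~\cite{LX}, we refer to the unweighted, weighted and combined concepts as Sum-, Avg- and SumAvg-envy-freeness, abbreviated SEF, AEF and SAEF. Throughout the paper,
\[
L=\frac{\ln n}{\ln\ln n}.
\]

\subsection{Existence of Fair Allocations}

Suppose that the weights are drawn from a distribution $\nu$ with compact support $K\subset(0,\infty)$. A \emph{gap} is a bounded component $(x,y)$ of $\mathbb{R}\setminus K$. For $w\in K$, define
\[
\theta(w)=\prod_{\text{gaps }(x,y),\ x\ge w}\frac{x}{y},
\qquad\text{and let}\qquad
\kappa(\nu)=\E_{w\sim\nu}[\theta(w)].
\]
Our main result, Theorem~\ref{thm:main}, states that the threshold for SAEF is $\kappa(\nu)\,nL$ resources. It assumes PDF-bounded utilities and a mild regularity condition on $\nu$, both defined in Section~\ref{sec:prelim}. If $K$ is an interval, then $\kappa=1$. If $K$ is finite, the product telescopes and $\kappa=\E[w]/\max K$.

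The formula has the following explanation. Bundles with clearly fewer than $L$ resources behave as if all resources were identical. The sizes of such bundles are essentially constant among agents of similar weight, and they can drop across a gap $(x,y)$ only by the factor $x/y$. Very few values of $m$ are sums of such sizes. For every other $m$, some bundle must have at least about $L$ resources. This forces almost every agent of weight $w$ to have at least about $\theta(w)L$.

\begin{example}
Let $\nu$ be uniform on $[1,2]\cup[3,4]$. At the threshold, the agents in $[3,4]$ receive about $L$ resources each, and those in $[1,2]$ receive about $2L/3$. Hence $\kappa=5/6$.
\end{example}

Table~\ref{tab:constants} compares the three concepts. Its first four rows are the weight ranges of~\cite{LX}, read either as integers or as reals. In each of these rows, one of the older concepts has the same constant as SAEF. The last row shows that SAEF can beat both when the support has intervals as well as gaps.

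\begin{table}[t]
\centering
\begin{tabular}{lccc}
\hline
Weights uniform on & Sum & Avg & SumAvg\\
\hline
$\{1,\dots,100\}$ & $1$ & $0.505$ & $0.505$\\
$\{101,\dots,200\}$ & $1$ & $0.7525$ & $0.7525$\\
$[1,100]$ & $1$ & $50.5$ & $1$\\
$[101,200]$ & $1$ & $301/202$ & $1$\\
\hline
$[1,2]\cup[3,4]$ & $1$ & $5/2$ & $5/6$\\
\hline
\end{tabular}
\caption{The constant $c$ in the threshold $m=c\,nL$ for PDF-bounded utilities (Theorems~\ref{thm:main} and~\ref{thm:old}).}
\label{tab:constants}
\end{table}

We also prove a lower bound for every weight vector whose largest and smallest weights have ratio at most $\ln n$ (Theorem~\ref{thm:any}). It implies that a ratio of order $L$ is necessary to bring the threshold down to $O(n)$, and we give weights of that ratio which do so (Corollary~\ref{cor:linear}). In Section~\ref{sec:exp}, we scale up the experiment with five agents and eight resources in proportion. Under independent utilities, its success probability tends to $0$.

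\subsection{Computational Complexity}

In Section~\ref{sec:house}, we show that SAEF house allocation under identical preferences can be solved in $O(nm)$ time after sorting. Unless SETH fails, no further polynomial factor can be saved, even when all weights and utilities are integers of magnitude $O(m)$ (Theorem~\ref{thm:seth}). In contrast, the same problem for SEF only asks for $n$ houses of equal value, so it is solved by sorting.

\section{Preliminaries}\label{sec:prelim}

There is a set $[n]$ of agents with weights $w_i>0$ and a set $R$ of $m\ge1$ resources. We write $W=\sum_i w_i$, and $w_{\min}$ and $w_{\max}$ for the extreme weights. Each agent $i$ has an additive, non-negative utility function $u_i$. An \emph{allocation} $\pi$ gives the agents pairwise disjoint bundles $\pi(i)\subseteq R$. It is \emph{complete} if the bundles cover $R$, and it is a \emph{house allocation} if each bundle has exactly one resource.

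\begin{definition}[\cite{LX}]
An allocation is SEF, AEF or SAEF if $u_i(\pi(i))\ge c_{ij}\,u_i(\pi(j))$ for all $i,j$, where $c_{ij}$ is $1$, $w_i/w_j$ or $\min\{1,w_i/w_j\}$, respectively.
\end{definition}

In the random model, the values $u_i(r)$ are drawn independently from a fixed distribution $\mathcal D$ on $[0,1]$. It is \emph{PDF-bounded}~\cite{MS21} if it has a density lying between two constants $\alpha,\beta>0$ on $[0,1]$. Our non-existence results need only the weaker condition that, for some $\alpha>0$,
\begin{equation}\label{eq:tail}
\Pr_{u\sim\mathcal D}[u\ge 1-x]\ge\alpha x\qquad\text{for all }x\in[0,1].
\end{equation}

Random weights are drawn independently from a fixed distribution $\nu$, and independently of the utilities. We call $\nu$ \emph{regular} if its support $K$ is a compact subset of $(0,\infty)$ and there are constants $c_1,c_2>0$ such that
\[
\nu([x-y,x+y])\ge c_1y^{c_2}\qquad\text{for all }x\in K\text{ and }y\in(0,1].
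\]
This holds if $K$ is finite. It also holds if $K$ is a finite union of intervals on which $\nu$ has a density bounded away from zero. We write $w_-=\min K$ and $w_+=\max K$.

\begin{definition}\label{def:threshold}
Let $P(n,m)$ be the probability that a complete allocation satisfying a given fairness concept exists. The concept has \emph{threshold constant} $c$ if the following hold for every fixed $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] The infimum of $P(n,m)$ over all $m\ge(1+\varepsilon)c\,nL$ tends to $1$ as $n\to\infty$.
\item[(ii)] There is $\eta>0$ such that $\sum_{m\le(1-\varepsilon)c\,nL}P(n,m)\le n^{1-\eta}$ for all large $n$.
\end{enumerate}
\end{definition}

Condition (ii) implies that $P(n,m)\le n^{-\eta/2}$ for all but $n^{1-\eta/2}$ values of $m$ in its range. Some exceptions are unavoidable, because of the multiples of $n$~\cite{MS20}. We always assume that $n$ is large in terms of the fixed constants, and ``with high probability'' means with probability $1-o(1)$.

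\section{Indivisible Resource Allocations}

We first show that the bundle sizes in an SAEF allocation are rigid. We then construct allocations with prescribed sizes, and finally combine the two to obtain the thresholds.

\subsection{A lower bound for arbitrary weights}\label{sec:lower}

In this subsection, $\mathcal D$ satisfies~\eqref{eq:tail}, the weights are fixed with $w_{\max}/w_{\min}\le\ln n$, and $m\le n^2$. Fix a constant $\delta\in(0,1/3)$ and set
\[
\sigma=\lfloor(1-3\delta)L\rfloor,\qquad \gamma=\frac1{8L},\qquad z=n^{1-\delta}.
\]
The \emph{index} of a number $x>0$ is $t(x)=\lfloor(\ln x)/\gamma\rfloor$. The \emph{cell} $C_t$ is the set of agents whose weight has index $t$. The number $h$ of nonempty cells is at most $8L\ln\ln n+2\le9\ln n$. A cell, or its index, is \emph{crowded} if the cell has at least $2z$ agents.

Agent $i$ \emph{likes} a set $S\subseteq R$ if $u_i(r)\ge e^{-\gamma}$ for every $r\in S$. If $|S|\le\sigma$, then by~\eqref{eq:tail} this has probability at least
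\[
(\alpha\gamma/2)^\sigma\ge(\ln n)^{-\sigma}\ge n^{-1+3\delta}.
\]

\begin{property}\label{pr:expand}
With probability at least $1-\exp(-n^\delta)$, the following holds for every cell $C$, every $s\in[\sigma]$, and every family of $f\ge1$ pairwise disjoint $s$-subsets of $R$. Either more than $fn^\delta$ agents of $C$ like some member of the family, or fewer than $z$ agents of $C$ like no member.
\end{property}

\begin{proof}
If the statement fails, there is a set $X\subseteq C$ with $|X|\le fn^\delta$ and $|C\setminus X|\ge z$ such that no agent of $C\setminus X$ likes any member. Given $C$, $s$ and $f$, there are at most $m^{sf}(n+1)^{fn^\delta}$ choices of the family and of $X$. For each choice, at least $fz$ independent events must fail, and each has probability at least $n^{-1+3\delta}$. This happens with probability at most $\exp(-fn^{2\delta})$. The union bound gives
\[
h\sigma\sum_{f\ge1}\exp\Bigl(f\bigl(2\sigma\ln n+n^\delta\ln(n+1)-n^{2\delta}\bigr)\Bigr)\le\exp(-n^\delta).\qedhere
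\]
\end{proof}

Let $\mathcal E$ be the event of Property~\ref{pr:expand}. Taking $f=1$, we see that on $\mathcal E$ each set of at most $\sigma$ resources is liked by some agent of each crowded cell.

Given an allocation $\pi$, let $s_i=\min\{|\pi(i)|,\sigma\}$. For a crowded index $t$, let $b_t=\max_{i\in C_t}s_i$. The next property is an analogue, for random utilities, of Properties~1 and~2 of~\cite{LX} for identical utilities.

\begin{property}\label{pr:rigid}
Suppose that $\mathcal E$ holds, $\pi$ is a complete SAEF allocation, and $t$ is crowded.
\begin{enumerate}
\item[(a)] Let $j$ be an agent in any cell $C_{t'}$. If $t'\le t+3$, then $b_t\ge s_j$. If $t'\ge t$, then $b_t\ge e^{-(t'-t+2)\gamma}s_j$.
\item[(b)] We have $b_t\ge1$, and fewer than $z$ agents of $C_t$ have $s_i<b_t$.
\end{enumerate}
In particular, $b_t$ is nondecreasing in $t$, and crowded indices at distance at most $3$ have the same value.
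\end{property}

\begin{proof}
Suppose that agent $i$ likes an $s$-subset of $\pi(j)$, where $s\le\sigma$. Since $|\pi(i)|\ge u_i(\pi(i))$, the SAEF condition gives
\begin{equation}\label{eq:like}
s_i\ge\min\{1,w_i/w_j\}\,e^{-\gamma}s.
\end{equation}
If $i\in C_t$ and $j\in C_{t'}$, then $w_i/w_j\ge e^{-(t'-t+1)\gamma}$. For $t'\le t+3$, this yields $s_i\ge e^{-5\gamma}s\ge s-5/8$, and so $s_i\ge s$ by integrality. Some agent of $C_t$ likes a given $s_j$-subset of $\pi(j)$. Applying these bounds to her proves (a).

Some bundle is nonempty, so (a) gives $b_t\ge1$. Let $f$ be the number of agents of $C_t$ with $s_j=b_t$, and take a $b_t$-subset of each of their bundles. As shown above, an agent of $C_t$ who likes one of these sets has $s_i=b_t$. Thus at most $f$ agents of $C_t$ like one of them. By $\mathcal E$, fewer than $z$ agents of $C_t$ like none, and these include all agents with $s_i<b_t$.
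\end{proof}

Call an agent \emph{ordinary} if she lies in a crowded cell $C_t$ and has $s_i=b_t$. By Property~\ref{pr:rigid}(b), all but at most $2zh$ agents are ordinary.

\begin{property}\label{pr:large}
There is a set $Z$ of at most $n^{1-\delta/2}$ integers, depending only on $\delta$ and the weights, with the following property. If $m\notin Z$ and $\mathcal E$ holds, then every complete SAEF allocation has a bundle of at least $\sigma$ resources.
\end{property}

\begin{proof}
If all bundles have fewer than $\sigma$ resources, then $m=\sum_i s_i$, and therefore
\begin{equation}\label{eq:sum}
\Bigl|\,m-\sum_{t\text{ crowded}}|C_t|\,b_t\Bigr|\le2zh\sigma.
\end{equation}
The sequence $(b_t)$ is nondecreasing with values in $\{0,\dots,\sigma\}$. The number of such sequences is at most
\[
\binom{h+\sigma}{\sigma}\le\Bigl(\frac{e(h+\sigma)}{\sigma}\Bigr)^{\sigma}=\bigl(O(\ln\ln n)\bigr)^{\sigma}=n^{o(1)}.
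\]
Let $Z$ consist of the integers $m$ that satisfy~\eqref{eq:sum} for at least one of them. Then $|Z|\le n^{1-\delta+o(1)}$.
\end{proof}

\begin{theorem}\label{thm:any}
Let $\mathcal D$ satisfy~\eqref{eq:tail} and fix $\varepsilon\in(0,1)$. For all large $n$ and every weight vector with $w_{\max}/w_{\min}\le\ln n$,
\[
\sum_{m\le(1-\varepsilon)LW/w_{\max}}\Pr[\text{a complete SAEF allocation exists}]\le n^{1-\varepsilon/10}.
\]
\end{theorem}

\begin{proof}
Take $\delta=\varepsilon/4$. Suppose that $\mathcal E$ holds and that a complete SAEF allocation has an agent $j\in C_{t'}$ with $s_j=\sigma$. Let $i\in C_t$ be ordinary. Since $w_i/w_{\max}\le w_i/w_j\le e^{(t+1-t')\gamma}$, both cases of Property~\ref{pr:rigid}(a) give $s_i=b_t\ge e^{-3\gamma}\sigma w_i/w_{\max}$. We sum over the ordinary agents and use $W/w_{\max}\ge n/\ln n$ to get
\begin{equation}\label{eq:total}
m\ge e^{-3\gamma}\sigma\Bigl(\frac{W}{w_{\max}}-2zh\Bigr)=(1-3\delta-o(1))\frac{LW}{w_{\max}}.
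\end{equation}
This lies beyond the range of the sum. By Property~\ref{pr:large}, each term with $m\notin Z$ is thus at most $\exp(-n^\delta)$. The sum is at most $n^{1-\varepsilon/8}+n^2\exp(-n^\delta)$.
\end{proof}

\subsection{Allocations with prescribed sizes}

We use a standard bound in the style of Erd\H{o}s and R\'enyi~\cite{ER}.

\begin{observation}\label{ob:match}
Consider a bipartite graph with $N\le n$ vertices on each side, whose edges appear independently, each with probability at least $10(\ln n)/N$. It has a perfect matching with probability at least $1-4n^{-3}$.
\end{observation}

\begin{proof}
Otherwise, Hall's theorem gives two nonempty sets on opposite sides, of total size $N+1$, with no edge between them. If the smaller has size $x$, there are at most $2N^{2x}$ such pairs, and each spans at least $xN/2$ possible edges. The probability is at most $\sum_{x\ge1}2n^{2x}n^{-5x}\le4n^{-3}$.
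\end{proof}

The next property says that a bundle with more than $(1+\varepsilon)L$ resources can be made to look smaller to all other agents. Let $\tau=(\ln n)^3/n$.

\begin{property}\label{pr:sizes}
Let $\mathcal D$ be PDF-bounded, and fix $\varepsilon\in(0,1)$ and an integer $d\ge1$. Let $m_1,\dots,m_n$ be integers in $[2d+3,\ln n]$ with sum $m$. With high probability, uniformly in these integers, there is an allocation with $|\pi(i)|=m_i$ such that for all $i\ne j$:
\begin{enumerate}
\item[(a)] $u_i(\pi(i))\ge(1-\tau)m_i$;
\item[(b)] $u_i(\pi(j))\le(1-\tau)m_j$;
\item[(c)] $u_i(\pi(j))\le(1-\tau)(m_j-d)$ if $m_j\ge(1+\varepsilon)L$.
\end{enumerate}
\end{property}

\begin{proof}
Call a resource $r$ \emph{top} for $i$ if $u_i(r)\ge1-\tau$, and \emph{high} for $i$ if $u_i(r)\ge1-\tau\ln n$. Each agent will receive only top resources, which gives (a). The probability that some two agents share three high resources is at most $n^2m^3(\beta\tau\ln n)^6=o(1)$. If no two do, then $\pi(j)$ contains a resource that is not high for $i$. Hence $u_i(\pi(j))\le m_j-\tau\ln n$, which gives (b). It remains to construct the allocation so that (c) holds. Partition $R$ in advance into sets $R_1,\dots,R_{2d+2}$ of size $n$ and a remainder $R_0$.

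\emph{Step 1: allocating $R_0$.}
Give agent $i$ exactly $m_i-2d-2$ slots. List the slots agent by agent and deal them cyclically into $\lfloor\ln n\rfloor$ batches. Each batch has at most one slot of each agent and at least $n/(2\ln n)$ slots in total. Split $R_0$ in advance into parts with the sizes of the batches. A resource is top for an agent with probability at least $\alpha\tau$. By Observation~\ref{ob:match}, with high probability each batch can be matched to its part using top resources. We choose the matchings by a rule that looks only at which resources of $R_0$ are top for which agents. Let $S_j$ be the set that $j$ receives.

\emph{Step 2: finding the rivals.}
Call $i\ne j$ a \emph{rival} of $j$ if $m_j\ge(1+\varepsilon)L$ and $u_i(S_j)>|S_j|-d-1$. Condition on which resources of $R_0$ are top for which agents. We may assume that Step~1 succeeds and that no two agents share three top resources of $R_0$. The utilities remain independent, and those that are not top have density at most $2\beta$.

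If $m_j\ge(1+\varepsilon)L$, then $S_j$ contains at least $g=\lceil(1+\varepsilon)L\rceil-2d-4$ resources that are not top for $i$. For $i$ to be a rival, the numbers $1-u_i(r)$ for $g$ such resources must sum to less than $d+1$. By the volume of a simplex, this has probability at most
\[
\frac{(2\beta(d+1))^g}{g!}=n^{-1-\varepsilon+o(1)}\le n^{-1-\varepsilon/2}.
\]
These events are independent for different ordered pairs $(i,j)$. Let $\Delta=\lceil4/\varepsilon\rceil$. A given agent has $\Delta$ or more rivals with probability at most $n^{-\Delta\varepsilon/2}\le n^{-2}$. The same bound holds for being a rival of $\Delta$ or more agents. With high probability, neither happens to any agent.

Let $T_j$ consist of $j$ and her rivals. Then each $T_j$ meets fewer than $\Delta^2$ of the other sets. The Hajnal--Szemer\'edi theorem~\cite{HS} states that a graph of maximum degree less than $k$ has a proper $k$-coloring whose classes differ in size by at most one. We can therefore split the agents into $\Delta^2$ groups of size at least $\lfloor n/\Delta^2\rfloor$, so that the sets $T_j$ within a group are pairwise disjoint.

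\emph{Step 3: allocating the rest.}
Condition on all utilities for $R_0$. This does not affect the other utilities. Split each $R_\ell$ with $\ell\ge1$ into parts with the sizes of the groups. Join an agent $j$ to a resource $r$ in the part of her group if $r$ is top for $j$ and $u_i(r)\le1/2$ for every rival $i$ of $j$. Within a group these edges are independent, because the sets $T_j$ are disjoint. Each has probability at least $\alpha\tau(\alpha/2)^\Delta$. By Observation~\ref{ob:match}, with high probability all these graphs have perfect matchings, and we allocate accordingly.

Let $m_j\ge(1+\varepsilon)L$ and $i\ne j$. If $i$ is a rival of $j$, she values $2d+2$ resources of $\pi(j)$ at most $1/2$ each. Otherwise, $u_i(S_j)\le|S_j|-d-1$. In both cases $u_i(\pi(j))\le m_j-d-1$, which implies (c) because $\tau m_j\le1$.
\end{proof}

\subsection{The thresholds}

For larger $m$, we use Theorem~1 of Manurangsi, Suksompong and Yokoyama~\cite{MSY}. It states that for PDF-bounded $\mathcal D$ and any constant bound on $w_{\max}/w_{\min}$, there is a constant $c_0$ such that a complete AEF allocation exists with high probability whenever $m\ge c_0nL$. Every AEF allocation is SAEF. So in proving condition (i) of Definition~\ref{def:threshold}, we may assume that $m=\Theta(nL)$.

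For condition (ii), we keep the notation of Section~\ref{sec:lower}. Call the weights \emph{typical} if:
\begin{enumerate}
\item[(W1)] for every $x\in K$, one of the indices $t(x)-1$, $t(x)$, $t(x)+1$ is crowded;
\item[(W2)] $\sum_i\theta(w_i)\ge(1-\delta)\kappa(\nu)n$ and $W\ge(1-\delta)\E[w]\,n$.
\end{enumerate}
For regular $\nu$, the weights are typical with probability at least $1-\exp(-\sqrt n)$. Indeed, $t(x)$ takes $O(L)$ values on $K$. The three cells in (W1) cover all weights in $[xe^{-\gamma},xe^{\gamma}]$, so their expected total size is $\Omega(nL^{-c_2})$, which is much larger than $6z$. Thus (W1) follows from the Chernoff bound, and (W2) from Hoeffding's inequality.

We can now prove the main result.

\begin{theorem}\label{thm:main}
If $\mathcal D$ is PDF-bounded and $\nu$ is regular, then SAEF has threshold constant $\kappa=\kappa(\nu)$. Condition (ii) holds for every $\mathcal D$ satisfying~\eqref{eq:tail}.
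\end{theorem}

\begin{proof}
\emph{Lower bound.}
Take $\delta=\varepsilon/5$. Suppose that the weights are typical, $m\notin Z$, the event $\mathcal E$ holds, and $\pi$ is a complete SAEF allocation. By Property~\ref{pr:large}, some agent $j$ has $s_j=\sigma$. By (W1), the largest crowded index $t^*$ is at least $t(w_j)-1$. Hence $b_{t^*}=\sigma$ by Property~\ref{pr:rigid}(a).

We follow the values $b_t$ downwards from $t^*$. Let $t<t'$ be consecutive crowded indices. If $t'\le t+3$, then $b_t=b_{t'}$. Otherwise, (W1) shows that no point of $K$ has its index in $[t+2,t'-2]$. So the interval $[e^{(t+2)\gamma},e^{(t'-1)\gamma})$ lies in a gap $(x,y)$, and
\[
\ln(y/x)\ge(t'-t-3)\gamma\ge\gamma.
\]
Property~\ref{pr:rigid}(a) then gives
\[
b_t\ge e^{-(t'-t+2)\gamma}\,b_{t'}\ge e^{-5\gamma}\,\frac xy\,b_{t'}.
\]
All weights in $C_t$ are at most $x$, and all weights in $C_{t'}$ are at least $y$. In particular, different pairs $(t,t')$ give different gaps. Let $G$ be the number of gaps with $\ln(y/x)\ge\gamma$. Multiplying the inequalities shows that every ordinary agent has
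\[
s_i\ge e^{-5\gamma G}\,\theta(w_i)\,\sigma.
\]
The sum of $\ln(y/x)$ over all gaps is at most $\ln(w_+/w_-)$. By dominated convergence,
\[
\gamma G\le\sum_{\text{gaps }(x,y)}\min\{\gamma,\ln(y/x)\}\longrightarrow0.
\]
Summing over the ordinary agents and using (W2), we obtain
\[
m\ge(1-o(1))\,\sigma\bigl((1-\delta)\kappa n-2zh\bigr)>(1-\varepsilon)\kappa nL.
\]
So the sum in condition (ii) is at most $n^{1-\delta/2}+n^2\bigl(\exp(-n^\delta)+\exp(-\sqrt n)\bigr)\le n^{1-\delta/3}$.

\medskip
\emph{Upper bound.}
Choose finitely many gaps $(x_1,y_1),\dots,(x_{k-1},y_{k-1})$, listed from left to right, and numbers $\rho_c\in(x_c/y_c,1)$. The gaps cut $K$ into blocks $K_1,\dots,K_k$. Each block is nonempty and open in $K$, so it has positive mass. Let $\varphi_c=\rho_c\cdots\rho_{k-1}$, with $\varphi_k=1$. By taking enough gaps and each $\rho_c$ close to $x_c/y_c$, we ensure that $\varphi_c\le(1+\varepsilon/4)\theta(w)$ for all $c$ and all $w\in K_c$. These choices do not depend on $n$.

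With high probability, the number of agents in block $K_c$ is $n_c=(\nu(K_c)+o(1))n$ for each $c$. Fix such weights. For $m\ge(1+\varepsilon)\kappa nL$, we have
\[
\xi:=\frac{m}{\sum_c n_c\varphi_c}\ge(1+\varepsilon/2)L.
\]
Give size $m_i=\lfloor\varphi_c\xi\rfloor$ to each agent in a block $K_c$ with $c<k$. Divide the remaining number of resources among the agents in $K_k$, with sizes differing by at most one. These last sizes are $\xi+O(1)$. All sizes are $\Theta(L)$, so we may apply Property~\ref{pr:sizes} with $d=1$ and with $\varepsilon/3$ in place of $\varepsilon$.

Two agents in the same block satisfy the SEF condition. This follows from (a) and (b) in a block $K_c$ with $c<k$, and from (a) and (c) in $K_k$. Now let $w_i\in K_c$ and $w_j\in K_{c'}$ with $c<c'$. Since $m_i/m_j=\rho_c\cdots\rho_{c'-1}+o(1)$, we have
\[
1>\frac{m_i}{m_j}>\prod_{\ell=c}^{c'-1}\frac{x_\ell}{y_\ell}\ge\frac{x_c}{y_{c'-1}}\ge\frac{w_i}{w_j}.
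\]
By (a) and (b), agent $j$ satisfies the SEF condition towards $i$, and agent $i$ satisfies the AEF condition towards $j$. The allocation is therefore SAEF.
\end{proof}

For finite $K$, Theorem~\ref{thm:main} shows that the bound of Theorem~\ref{thm:any} is tight. The same tools give the benchmarks in Table~\ref{tab:constants}.

\begin{theorem}\label{thm:old}
Let $\mathcal D$ be PDF-bounded and $\nu$ regular.
\begin{enumerate}
\item SEF has threshold constant $1$.
\item If $K$ is a finite set of integers, then AEF has threshold constant $\E[w]/w_+$.
\item If $K\supseteq[w_-,x]$ for some $x>w_-$, then AEF has threshold constant $\E[w]/w_-$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is Theorem~\ref{thm:main} for a one-point distribution.

\emph{Upper bounds.}
With high probability, $W=(\E[w]+o(1))n$, and in part~2 there are $\Omega(n)$ agents of weight $w_+$. We choose a number $\xi$ and sizes with sum $m$ as follows.
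\begin{itemize}
\item In part 2, let $\xi=\lfloor m/W\rfloor$. Start from the sizes $\xi w_i$, and spread the remainder, which is less than $W$, evenly over the agents of weight $w_+$.
\item In part 3, round each $mw_i/W$ up or down, and let $\xi=m/W-1/w_-$.
\end{itemize}
In both cases, all sizes are $\Theta(L)$, and $\xi w_i\le m_i\le\xi w_i+d$ for a constant integer $d$. Moreover, if $m$ is at least $1+\varepsilon$ times the claimed threshold, then each agent has $m_i=\xi w_i$ or $m_i\ge(1+\varepsilon/2)L$. Property~\ref{pr:sizes} gives an allocation with
\[
\frac{u_i(\pi(i))}{w_i}\ge(1-\tau)\xi\ge\frac{u_i(\pi(j))}{w_j}\qquad\text{for all }i\ne j.
\]

\emph{Lower bounds.}
In part 2 we have $\kappa(\nu)=\E[w]/w_+$, so Theorem~\ref{thm:main} applies. For part 3, take $\delta=\varepsilon/5$. Suppose that the weights are typical, $\mathcal E$ holds, and $\pi$ is a complete AEF allocation. Let $t_0$ be the smallest crowded index, and let $t_1$ be a crowded index within distance $1$ of $t(x)$. Every index from $t(w_-)$ to $t(x)$ is attained on $K$. By (W1), consecutive crowded indices between $t_0$ and $t_1$ differ by at most $3$. Hence $b_{t_0}=b_{t_1}=:b$.

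All weights in $C_{t_0}$ are at most $e^{2\gamma}w_-$. By the AEF condition, an agent $i$ who likes a $b$-subset of a bundle held in $C_{t_0}$ has
\begin{equation}\label{eq:aef}
|\pi(i)|\ge e^{-3\gamma}\,b\,w_i/w_-.
\end{equation}
Some agent of $C_{t_1}$ likes such a set. Her weight is at least $e^{-2\gamma}x$, so she has more than $b$ resources. Since $b_{t_1}=b$, this forces $b=\sigma$.

By Property~\ref{pr:rigid}(b), more than $z$ agents of $C_{t_0}$ have at least $\sigma$ resources. Take a $\sigma$-subset of each of their bundles. As $zn^\delta=n$, the first alternative in Property~\ref{pr:expand} is impossible for this family. So~\eqref{eq:aef} holds for all but $zh$ agents, and
\[
m\ge e^{-3\gamma}\sigma\,\frac{W-zhw_+}{w_-}>(1-\varepsilon)\frac{\E[w]}{w_-}\,nL.
\]
Thus each term in condition (ii) is at most $\exp(-n^\delta)+\exp(-\sqrt n)$.
\end{proof}

Finally, we determine how unequal the weights must be for a linear number of resources to suffice.

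\begin{corollary}\label{cor:linear}
Let $\mathcal D$ be PDF-bounded, and let one weight vector be given for each $n$. If, for a constant $c>0$, a complete SAEF allocation exists with high probability for all $m\ge cn$, then $w_{\max}/w_{\min}\ge(1-o(1))L/c$. Conversely, there are weights with $w_{\max}/w_{\min}=L$ for which this holds with $c=8$.
\end{corollary}

\begin{proof}
Suppose that the ratio is at most $(1-2\varepsilon)L/c$ for a fixed $\varepsilon\in(0,1/2)$ and infinitely many $n$. For these $n$, the range in Theorem~\ref{thm:any} contains $[cn,(1+\varepsilon)cn]$. This interval has $\Omega(n)$ integers, so the probability is $o(1)$ for one of them.

For the converse, let $\lceil n/L\rceil$ agents have weight $L$, and let the others have weight $1$. For $m\ge3nL/2$, we use part 1 of Theorem~\ref{thm:old}. For $8n\le m<3nL/2$, first reserve $\lceil2L\rceil$ resources for each heavy agent. Give the light agents the largest possible common size $s$, which satisfies $5\le s\le2L$. Spread the fewer than $n$ remaining resources evenly over the heavy agents. Their sizes differ by at most one and lie in $[2L,4L]\subseteq[s,sL]$. Property~\ref{pr:sizes} with $d=1$ and $\varepsilon=1/2$ then gives an SAEF allocation.
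\end{proof}

\section{House Allocations}\label{sec:house}

We now consider worst-case instances with identical preferences and $n\le m$. Sort the weights as $w_1\le\dots\le w_n$ and the common utilities of the houses as $v_1\le\dots\le v_m$. Liu and Xiao~\cite[Properties 1 and 2 and the proof of Theorem 4]{LX} showed that an SAEF house allocation exists if and only if there are indices $j_1<\dots<j_n$ with
\begin{equation}\label{eq:chain}
v_{j_{i+1}}w_i\le v_{j_i}w_{i+1}\qquad\text{for all }i<n.
\end{equation}
A factor of $m$ can easily be removed from their dynamic program.

\begin{observation}\label{ob:fast}
Under identical preferences, we can find an SAEF house allocation, or decide that none exists, with $O(nm+m\log m)$ arithmetic operations.
\end{observation}

\begin{proof}
Let $J_i$ be the set of possible last indices of a sequence $j_1<\dots<j_i$ that satisfies the first $i-1$ inequalities in~\eqref{eq:chain}. Then $J_1=[m]$. An index $j$ belongs to $J_{i+1}$ exactly when the \emph{largest} $j'<j$ in $J_i$ exists and satisfies $v_jw_i\le v_{j'}w_{i+1}$. One sweep therefore computes $J_{i+1}$, together with predecessor pointers, from $J_i$.
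\end{proof}

To show that this is essentially optimal, we reduce from the following problem.

\noindent\rule{\linewidth}{0.2mm}
\textsc{Orthogonal Vectors}\\
\textbf{Instance:} Two sets $X,Y\subseteq\{0,1\}^d$ of $M$ vectors each.\\
\textbf{Task:} Decide whether $x\cdot y=0$ for some $x\in X$ and $y\in Y$.\\
\rule{\linewidth}{0.2mm}

SETH~\cite{IP} asserts that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\varepsilon)N})$. Williams~\cite{Wil} showed that, under SETH, \textsc{Orthogonal Vectors} cannot be solved in time $M^{2-\varepsilon}d^{O(1)}$ for any $\varepsilon>0$.

\begin{theorem}\label{thm:seth}
Assume SETH, and fix $\varepsilon\in(0,1)$ and $c\ge1$. The existence of an SAEF house allocation under identical preferences cannot be decided in time $O(m^{2-\varepsilon})$, nor in time $O(n^{1-\varepsilon}m\log^cm+n^c)$. This holds even if all weights and utilities are integers in $[100m,109m]$.
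\end{theorem}

\begin{proof}
\emph{(a) From strings to houses.}
Consider a \emph{text} $g_1\cdots g_{m-1}$ over $\{2,3\}$ and a \emph{pattern} $p_1\cdots p_{n-1}$ over $\{2,3,4\}$, with $n\le m$. A \emph{match} is a substring of the text cut into $n-1$ nonempty consecutive segments, such that the letters of the $i$-th segment sum to at most $p_i$. Let $B=100m$ and define
\[
v_1=w_1=B,\qquad v_{j+1}=v_j+2g_j,\qquad w_{i+1}=w_i+2p_i+1.
\]
The utilities lie in $[B,1.06B]$ and the weights in $[B,1.09B]$. If $S=g_{j_i}+\dots+g_{j_{i+1}-1}$, then the $i$-th inequality in~\eqref{eq:chain} reads
\[
2Sw_i\le(2p_i+1)v_{j_i}.
\]
It holds when $S\le p_i$, because $1.09\cdot2p_i\le2p_i+1$. It fails when $S\ge p_i+1$, because $2p_i+2>1.06(2p_i+1)$. So an SAEF house allocation exists if and only if there is a match.

\emph{(b) Vector gadgets.}
Let $x^1,\dots,x^N$ and $y^1,\dots,y^M$ be vectors in $\{0,1\}^d$, where $N\le M$. Products and powers of strings denote concatenation. Define the following blocks of length $H=4d+5$:
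\begin{align*}
T(y)&=(2,2,2,2,3)\prod_{\ell=1}^d(2,\,2+y_\ell,\,2,\,3),\\
Q(x)&=(4,3,3,3,3)\prod_{\ell=1}^d(3-x_\ell,\,3,\,3,\,3).
\end{align*}
With $\mathbf 0$ the zero vector, let
\begin{align*}
\text{text}&=T(y^1)^N\;\;T(y^1)\cdots T(y^M)\;\;T(y^M)^{N+3},\\
\text{pattern}&=(2)^4(3)^{H-4}\;\;Q(x^1)\cdots Q(x^N)\,Q(\mathbf 0)\;\;(3)^{H-2}(2)^4.
\end{align*}
Then $n=O(Nd)$, $m=O(Md)$ and $n\le m$. In a match, a pattern letter $2$ covers a single text letter $2$, and a pattern letter $3$ covers any single letter. A pattern letter $4$ covers either a single letter or the pair $(2,2)$. We call the latter a \emph{skip}. We show that a match exists if and only if $x^a\cdot y^b=0$ for some $a$ and $b$.

Suppose that there is a match. The string $(2)^4$ occurs in the text only at the start of a block. Hence both copies of $(2)^4$ at the ends of the pattern are placed at starts of blocks. The last copy is preceded by $(N+3)H-2$ pattern letters. So the number of skips is congruent to $2$ modulo $H$, and it is at least two. Each block $Q$ allows only one skip, so the first skip occurs in some $Q(x^a)$ with $a\le N$. This block starts together with a text block $T(y^b)$, and its remaining letters are shifted by one position. Each letter $3-x^a_\ell$ therefore covers the letter $2+y^b_\ell$. Thus $x^a_\ell+y^b_\ell\le1$ for all $\ell$, and the two vectors are orthogonal.

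Conversely, suppose that $x^a\cdot y^b=0$. Place the pattern so that $Q(x^a)$ starts together with $T(y^b)$ in the middle part of the text. The padding leaves enough room on both sides. Skip in $Q(x^a)$ and in the next block, and nowhere else. Both skips are possible, since every text block starts with $(2)^4$. A letter $3-x_\ell$ is shifted by $0$ before the block $Q(x^a)$ and by $2$ after it, and in both cases it covers a $2$. Inside $Q(x^a)$, it covers $2+y^b_\ell\le3-x^a_\ell$. The two copies of $(2)^4$ fall at starts of blocks. All other pattern letters accept any single letter, so we have a match.

\emph{(c) Running time.}
With $N=M$, an $O(m^{2-\varepsilon})$-time algorithm would solve \textsc{Orthogonal Vectors} in time $M^{2-\varepsilon}d^{O(1)}$. For the second bound, let $N=\lceil M^{1/c}\rceil$ and split $X$ into $\lceil M/N\rceil$ groups of at most $N$ vectors. Each group could be tested against $Y$ in time $N^{1-\varepsilon}M(d\log M)^{O(1)}$. The total time would be $M^{2-\varepsilon/c}(d\log M)^{O(1)}$. Both cases contradict SETH.
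\end{proof}

\section{The Experiments Revisited}\label{sec:exp}

Table~1 of~\cite{LX} reports SAEF success rates of about $98\%$, $91\%$ and $70\%$ for $m/n=8/5$, $8/6$ and $8/7$, with $m=8$. Utilities there are uniform between $1$ and $10{,}000$. After scaling, this distribution satisfies~\eqref{eq:tail} whether it is discrete or continuous. We show that, for independent utilities, all three rates tend to zero when $n$ and $m$ grow in proportion.

\begin{corollary}\label{cor:exp}
Let $\mathcal D$ satisfy~\eqref{eq:tail}. Let $\nu$ be uniform on the integers or on the reals of $[1,100]$ or of $[101,200]$. If $m/n\to\rho$ with $1<\rho<1.99$, then with high probability no complete SAEF allocation exists.
\end{corollary}

\begin{proof}
Take $\delta=1/5$. With high probability, the weights are typical and $\mathcal E$ holds. Suppose that a complete SAEF allocation exists. Since $m=O(n)$, inequality~\eqref{eq:total} shows that no bundle has $\sigma$ or more resources. Then~\eqref{eq:sum} gives $m=\sum_t|C_t|b_t+o(n)$, where the sum is over the crowded indices.

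For real weights, consecutive crowded indices differ by at most $3$. So all $b_t$ are equal and $m/n$ is within $o(1)$ of an integer, a contradiction.

For integer weights, with high probability each weight forms its own crowded cell of $(0.01+o(1))n$ agents. Suppose that $b_t\ge2$ for the cell of weight $w+1$, where $w\in K$ and $w\ge2$. By~\eqref{eq:like}, some agent of weight $w$ has at least $\frac23e^{-\gamma}\cdot2>1$ resources. So $b_t\ge2$ for the cell of weight $w$ as well. By monotonicity, either all $b_t$ equal $1$, or $b_t\ge2$ for every weight other than $1$. Hence $m=(1+o(1))n$ or $m\ge(1.99-o(1))n$, again a contradiction.
\end{proof}

This is an asymptotic statement, and it does not conflict with the measurements for $n\le8$. It also does not cover the single-peaked culture tested in~\cite{LX}.

\section{Conclusion}

We have located two limits of SumAvg-envy-freeness. For PDF-bounded utilities and regular random weights, it lowers the existence threshold of envy-freeness by exactly the factor $\kappa(\nu)$, which is less than $1$ only if the support of the weights has gaps. For house allocation under identical preferences, time $O(nm)$ after sorting is achievable and, under SETH, essentially optimal.

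One question left open concerns the exceptional values of $m$ below the threshold. Property~\ref{pr:large} shows that they are few and lie near sums of rigid size vectors, but it does not say which of them admit a fair allocation. It would be interesting to describe them in terms of the identical 0/1 instances solved in~\cite{LX}. This would give a finer comparison of the three concepts in the cases where their threshold constants coincide.

\end{document}
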